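\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\avg}{\frac1T\sum_{t=1}^T}

\title{Estimation of Independent Component Analysis Systems after a Slow First Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent Component Analysis (ICA) is often run on residuals. Starck (2025) obtains asymptotic normality for characteristic function estimators in this setting, with sources of finite variance and an argument that needs the first step to converge faster than $T^{-1/4}$. We show that any polynomial rate suffices. A corrected criterion yields $\sqrt T$-consistent and asymptotically normal estimators for all non-normal sources, without moment or density conditions, and the $\sqrt T$ rate is attainable without knowing the rate of the first step. We also find the exact cost of a slow first step. For errors of size $T^{-\gamma}$ with $1/(2k+2)<\gamma<1/(2k)$, the local asymptotic minimax variance is an explicit matrix $V_k$, and optimal weighting attains it whatever the laws of the sources. In general, $\sqrt T$-consistent estimation is impossible when the rate is slower than every polynomial. The results apply to Structural Vector Autoregressions (SVAR) with an unknown conditional mean of arbitrarily low H\"older smoothness.
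\end{abstract}

\section{Introduction}

Independent Component Analysis (ICA; Comon, 1994) recovers independent signals from their linear mixtures. In econometrics it is a leading way of identifying Structural Vector Autoregressions (SVAR).

The model is $\eta_t=\Theta\varepsilon_t$, $t=1,\dots,T$. The $n$ entries of $\varepsilon_t$ are independent sources, those of $\eta_t$ are sensors, and the mixing matrix $\Theta$ is the target. The sensors are frequently forecast errors, so that only estimates $\hat\eta_t$ from a first step are available.

For observed sensors, Eriksson and Koivunen (2003) introduced a criterion based on characteristic functions, which Chen and Bickel (2005) analyzed. The efficiency bound goes back to Amari and Cardoso (1997), and Chen and Bickel (2006) attained it for smooth densities with finite variance. For estimated sensors, the distribution theory we know of relies on a fast first step. Hoesch, Lee and Mesters (2024) treat linear autoregressions. Martinoli et al.\ (2026) derive the limit law of distance covariance ICA with a $\sqrt T$-consistent first step and more than four moments. Starck (2025, Theorem 2.3) gives asymptotic normality for a class of weighted characteristic function estimators under second moments, and optimizes the weights following Carrasco and Florens (2000). He observes that the first step has no first-order effect. The second-order effect is negligible if the error is $o_p(T^{-1/4})$.\footnote{His theorem is stated for a consistent first step, but the proof discards the terms that are quadratic in its error. Remark \ref{rem:normal} shows that these matter.} Nonparametric forecasts with several predictors easily miss this rate.

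This paper removes the $T^{-1/4}$ requirement together with the moment condition. For each integer $k\ge1$ we construct estimators that are asymptotically normal at rate $\sqrt T$ when the first-step error is $o(T^{-1/(2k+2)})$ (Theorem \ref{th:an}). The sources need only be non-normal, and one may be normal if $k=1$. Choosing $k$ from the data gives the $\sqrt T$ rate under every polynomial first step (Theorem \ref{th:adapt}). Optimal weighting gives an explicit variance $V_k$ (Theorem \ref{th:eff}), on which no estimator can improve once errors of larger order than $T^{-1/(2k)}$ are allowed (Theorem \ref{th:lb}). The matrix $V_1$ is the classical bound. The sequence $V_k$ can diverge, so a polynomial rate is also necessary in general (Corollary \ref{cor:nec}).

Two devices are borrowed. Adding derivatives of the moment function with estimated coefficients, and the rate condition that goes with it, are due to Evdokimov and Zeleneev (2026), in the tradition of Chesher (1991). They consider finitely many moments with i.i.d.\ measurement error, under a rank condition. Here that condition is proved, at every order and for all non-normal sources, and the errors may depend on past data. Gaussian damping of heavy tails in ICA is due to Anderson et al.\ (2015).

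That non-normality protects against slow first steps was shown in the partially linear model by Mackey, Syrgkanis and Zadik (2018). Jin, Mackey and Syrgkanis (2025) reach any order in that model when the noise is light-tailed and a cumulant of the corresponding order is nonzero, and Reizinger et al.\ (2025) relate the model to ICA. Bonhomme et al.\ (2026) build higher-order orthogonal moments in general models, and Escanciano and Terschuur (2026) characterize the least variance among second-order orthogonal moments. Our bound is specific to ICA, but it holds at every order and against all estimators.

\section{Estimation of ICA systems}

\subsection{Identification and the first step}

Fix integers $n\ge2$ and $k\ge1$.

\begin{assumption}[Sources]\label{as:src}
The matrix $\Theta$ is invertible. The $\varepsilon_t$ are i.i.d.\ with law $F=F_1\otimes\dots\otimes F_n$, and no $F_j$ is a point mass. At most one $F_j$ is normal if $k=1$, and none is if $k\ge2$.
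\end{assumption}

Then $W_0=\Theta^{-1}$ is identified up to the order and scale of its rows. We scale the sources so that these rows have unit length, and write $\varepsilon=(\varepsilon^1,\dots,\varepsilon^n)'$ for a draw from $F$.

To measure the error of an unmixing matrix $W$, permute and rescale the rows of $W\Theta$ into the form $I+\Delta$, with $\Delta$ of zero diagonal and least norm. The vector of its $n(n-1)$ off-diagonal entries is denoted by $\Delta(W,\Theta)$, or $\Delta(W)$. It is set to a vector of ones if no such form exists. Up to order and scale, column $j$ of $W^{-1}$ is $\Theta_{\cdot j}-\sum_{i\ne j}\Delta_{ij}\Theta_{\cdot i}+O(|\Delta|^2)$, so the results carry over to any smooth normalization of $\Theta$.

\begin{definition}[First step of order $k$]\label{def:fs}
Let $\delta_T\ge0$ be constants with $\sqrt T\delta_T^{k+1}\to0$. The first step is of order $k$, with accuracy $\delta_T$, if with probability tending to one
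\begin{equation}\label{eq:fs}
\hat\eta_t-\eta_t=U_t\hat b\quad(t\le T),\qquad \avg\min(|U_t|,1)^{k+1}\le\delta_T^{k+1}.
\end{equation}
Here $\hat b$ is an arbitrary random vector in $[-1,1]^d$, with $d$ fixed, and the $U_t$ are random $n\times d$ matrices that may depend on $T$. The dates are divided into a fixed number of nonrandom folds, possibly one. Each $\varepsilon_t$ is independent of the collection formed by $U_t$ and all $(U_r,\varepsilon_r)$ with $r<t$ in the same fold.
\end{definition}

Taking $d=1$ and $\hat b=1$ covers any forecast computed from past data, and cross-fitting with independent observations. No stationarity, mixing or complexity condition is placed on the forecast. If $\max_t|U_t|=O_p(T^{-\gamma})$ with $\gamma>0$, the first step is of order $k$ whenever $\gamma>1/(2k+2)$. The vector $\hat b$ accommodates coefficients estimated in sample. In particular, the errors $w_t'(\hat\beta-\beta)$ considered by Starck (2025) are of order $1$ if $\hat\beta$ is $\sqrt T$-consistent and the regressors are predetermined with $T^{-1}\sum_t|w_t|^2=O_p(1)$: take $U_t=T^{-2/5}w_t'$ and $\delta_T=T^{-1/3}$.

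\begin{remark}\label{rem:normal}
A normal source cannot be allowed when $k\ge2$. Let $n=2$, $\Theta=I$, $\varepsilon^2\sim N(0,1)$ and $\hat\eta=\varepsilon+\delta N(1,1)'$, where $N$ is an independent standard normal variable. Put $Z=\varepsilon^2+\delta N$, $c=\delta^2/(1+\delta^2)$ and $Z^\perp=\delta N-cZ$. Then $Z^\perp$ is independent of $Z$, has variance at most $\delta^2$, and
\[
\hat\eta=(1,0)'\varepsilon^1+(c,1)'Z+(1,0)'Z^\perp .
\]
The same data thus come from two systems with errors of size $\delta$ whose second columns differ in direction by about $\delta^2$. No estimator is $\sqrt T$-consistent in both if $T^{1/4}\delta\to\infty$.
\end{remark}

\subsection{A class of corrected estimators}

Let $\pi$ be the standard normal law on $\R^n$. Let $H$ be the space of complex functions in $L^2(\pi)$, with the real inner product $\langle \chi_1,\chi_2\rangle=\Re\int \chi_1\overline{\chi_2}\,d\pi$. A prime denotes a transpose or an adjoint, and $e_j$ is the $j$th unit vector.

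\subsubsection{The estimator}

For $s,y\in\R^n$ and a function $\phi$ on $\R^n$, put
\[
g_s(y)=e^{\ii s'y-|y|^2/2},\qquad \mathcal Q[\phi](s)=\phi(s)\phi(0)^{n-1}-\prod_{j=1}^n\phi(s_je_j).
\]
If $\phi(s)=\E g_s(y)$ for a random vector $y$, then $\phi/\phi(0)$ is the characteristic function of the law of $y$ reweighted by a positive product function. Hence $\mathcal Q[\phi]=0$ if and only if $y$ has independent entries. This is a damped form of the equation of Eriksson and Koivunen (2003).

First-step errors break the equation through the dependence among their coordinates. To correct for it, let $\mathcal K_k$ be the set of multi-indices $\kappa$ with $|\kappa|\le k$ and at least two nonzero entries. For $p\in\R^{\mathcal K_k}$, with Euclidean norm $|p|$, let $p(\partial)=\sum_\kappa p_\kappa\partial_y^\kappa$. Define
\[
\hat\phi(s;W,p)=\avg\big[(1+p(\partial))g_s\big](W\hat\eta_t),\qquad q_T(W,p)=\mathcal Q[\hat\phi(\cdot\,;W,p)].
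\]
Since $\mathcal K_1$ is empty, there is no correction when $k=1$. The estimator $(\hat W,\hat p)$ minimizes
\begin{equation}\label{eq:crit}
Q_T(W,p)=\langle q_T(W,p),A_T\,q_T(W,p)\rangle\quad\text{over }W\in\mathcal W,\ |p|\le1/\log T.
\end{equation}

\begin{assumption}[Weights]\label{as:w}
One of the following holds.

(i) $A_T=A$ is the identity, and $\mathcal W$ is the set of all matrices with rows of unit length.

(ii) The $A_T$ are bounded, self-adjoint and nonnegative operators that converge in norm, in probability, to a nonrandom injective operator $A$. Among matrices with unit rows, $\mathcal W$ is a compact neighborhood of $W_0$ containing no other signed row permutation of $W_0$.
\end{assumption}

In case (i) the criterion is invariant under relabeling of the sources, and singular matrices need not be excluded. General weights require a labeling, which $\mathcal W$ supplies in case (ii).

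\subsubsection{Asymptotics}

From now on $\phi(s)=\E g_s(\varepsilon)$. The derivative of $\mathcal Q$ at $\phi$ in the direction $s\mapsto g_s(y)$ is
\begin{equation}\label{eq:psi}
\Psi(s,y)=\phi(0)^{n-1}g_s(y)+(n-1)\phi(s)\phi(0)^{n-2}g_0(y)-\sum_jg_{s_je_j}(y)\prod_{l\ne j}\phi(s_le_l).
\end{equation}
The variable $\Psi(\cdot,\varepsilon)$ is bounded in $H$ and has mean zero. Let $C$ be its covariance operator. For $D$ with zero diagonal, define the Jacobian
\[
G(D,p)=\E\Big[\sum_{i\ne j}D_{ij}\,\varepsilon^j\partial_i\Psi(\cdot,\varepsilon)+p(\partial)\Psi(\cdot,\varepsilon)\Big]\in H,
\]
where derivatives are taken in $y$. For a vector or matrix indexed by $(D,p)$, we write $[\,\cdot\,]_D$ for the block that corresponds to $D$.

The first result says that a correction of finite order can never imitate a change in the mixing matrix. Proofs of the theorems are in the Appendix.

\begin{theorem}[Local identification]\label{th:rank}
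Under Assumption \ref{as:src}, $G$ is injective.
\end{theorem}

\begin{theorem}[Asymptotic normality]\label{th:an}
Let Assumptions \ref{as:src} and \ref{as:w} hold, and let the first step be of order $k$. Then
\[
\sqrt T\,\Delta(\hat W)\overset d\to N\big(0,[KCK']_D\big),\qquad K=(G'AG)^{-1}G'A.
\]
\end{theorem}

The limit does not depend on the first-step errors. For $k=1$, this is the conclusion of Starck's theorem without moment conditions. Larger values of $k$ extend it to slower first steps.

The order can be selected from the data. With identity weights, let $\hat W_k$ and $\hat Q_k$ be the estimator and the minimum value in \eqref{eq:crit} at order $k$. Let $\hat k$ minimize $T\hat Q_k+k$ over $k\ge1$.

\begin{theorem}[Unknown first-step rate]\label{th:adapt}
Let Assumption \ref{as:src} hold with no normal source. If the first step is of some finite order, then $\Delta(\hat W_{\hat k})=O_p(T^{-1/2})$.
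\end{theorem}

This last result concerns the rate only. Our distribution theory uses a fixed $k$, and so requires a known lower bound on the speed of the first step.

\section{Efficient estimation}

\subsection{Optimal objective function}

Start from $(\hat W,\hat p)$ computed with identity weights. Let $\hat G$ be the derivative of $(D,p)\mapsto q_T((I+D)\hat W,p)$ at $(0,\hat p)$. Let $\hat\Psi_t$ be \eqref{eq:psi} evaluated at $y=\hat W\hat\eta_t$, with $\hat\phi(\cdot\,;\hat W,0)$ in place of $\phi$. For $\alpha_T>0$, set
\[
\hat C=\avg\langle\hat\Psi_t,\cdot\rangle\hat\Psi_t,\qquad \hat B=(\hat C+\alpha_TI)^{-1}.
\]
Minimizing the linearized criterion with weight $\hat B$ gives
\[
(D^*,p^*)=-(\hat G'\hat B\hat G)^{-1}\hat G'\hat B\,q_T(\hat W,\hat p),\qquad W^*=(I+D^*)\hat W.
\]

Two features of each source determine the variance of $W^*$. Write $\Sch(\R)$ for the real Schwartz functions. The first feature is the Fisher information for location. If some $\psi_j\in L^2(F_j)$ satisfies $\int h'\,dF_j=\int\psi_jh\,dF_j$ for all $h\in\Sch(\R)$, put $J_j=\int\psi_j^2\,dF_j$. This happens exactly when $F_j$ has an absolutely continuous density $f_j$ with $\psi_j=-f_j'/f_j\in L^2(F_j)$. Otherwise put $J_j=\infty$.

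The second is the part of the variance that survives the correction. If $F_j$ has finite variance, let $\xi_j$ be the projection of the function $x$ onto the closure in $L^2(F_j)$ of
\begin{equation}\label{eq:null}
\Big\{h\in\Sch(\R):\ \int h^{(r)}dF_j=0\text{ for }0\le r<k\Big\},
\end{equation}
and put $\sigma_{j,k}^2=\int\xi_j^2\,dF_j$. Otherwise put $\sigma_{j,k}^2=\infty$. For a smooth positive density with square-integrable ratios $f_j^{(r)}/f_j$, the function $\xi_j$ is the residual from regressing $x$ on $1,f_j'/f_j,\dots,f_j^{(k-1)}/f_j$.

Let $\mathcal P$ be the set of pairs $i\ne j$ with $J_i<\infty$ and $\sigma_{j,k}^2<\infty$, and define
\[
\ell(x)=\big(\psi_i(x_i)\xi_j(x_j)\big)_{(i,j)\in\mathcal P},\qquad \mathcal I_k=\E[\ell(\varepsilon)\ell(\varepsilon)'].
\]
This matrix is nonsingular under Assumption \ref{as:src} (Lemma \ref{lem:var}). Let $V_k$ equal $\mathcal I_k^{-1}$ on $\mathcal P\times\mathcal P$ and zero elsewhere.

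All $\psi_i$ and $\xi_j$ have mean zero, so the only off-diagonal entries of $\mathcal I_k$ link $(i,j)$ to $(j,i)$. They equal $\int\psi_i\xi_i\,dF_i\int\psi_j\xi_j\,dF_j$. For $k=1$ this product is one, which gives the classical information matrix. For $k\ge2$ it is zero, because $\psi_j$ is orthogonal to \eqref{eq:null}. Therefore
\begin{equation}\label{eq:Vk}
V_k=\operatorname{diag}\Big(\frac1{J_i\,\sigma_{j,k}^2}\Big)_{i\ne j}\qquad(k\ge2),
\end{equation}
with $1/\infty=0$. Finally, put $\rho_T=T^{-1/2}+\delta_T+\sqrt T\delta_T^{k+1}$.

\begin{theorem}[Optimal weighting]\label{th:eff}
Let Assumption \ref{as:src} hold, and let the first step be of order $k$ with accuracy $\delta_T$. If $\alpha_T\to0$ and $\rho_T^2/\alpha_T^3\to0$, then
\[
\sqrt T\,\Delta(W^*)\overset d\to N(0,V_k),\qquad [(\hat G'\hat B\hat G)^{-1}]_D\overset p\to V_k.
\]
\end{theorem}

The choice $\alpha_T=1/\log T$ works whenever $\delta_T=T^{-\gamma}$ with $\gamma>1/(2k+2)$. Entries outside $\mathcal P$, which arise for instance from atoms or infinite variances, are estimated with error $o_p(T^{-1/2})$.

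\subsection{The efficiency bound}

The lower bound needs only the simplest errors. Let $\mathcal M_T(M)$ be the family of models
\[
\hat\eta_t=\tilde\Theta\varepsilon_t+u_t,\qquad|\tilde\Theta-\Theta|\le M/\sqrt T,\qquad|u_t|\le\delta_T,
\]
where $\varepsilon_t\sim F$ and the $u_t$ are i.i.d.\ with any law, independently of the sources. Let $\mathcal L\ge0$ be a continuous loss that has symmetric convex sublevel sets and is constant outside a ball. For an estimator $\check W$ computed from $\hat\eta_1,\dots,\hat\eta_T$, define
\[
R_T(\check W,M)=\sup_{\mathcal M_T(M)}\E\,\mathcal L\big(\sqrt T\,\Delta(\check W,\tilde\Theta)\big).
\]

\begin{theorem}[Efficiency]\label{th:lb}
Let Assumption \ref{as:src} hold and let $Z_k\sim N(0,V_k)$.

(i) If $\sqrt T\delta_T^k\to\infty$, every estimator sequence, even one that uses knowledge of $F$, satisfies
\[
\lim_{M\to\infty}\liminf_{T\to\infty}R_T(\check W,M)\ge\E\mathcal L(Z_k).
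\]

(ii) If $\sqrt T\delta_T^{k+1}\to0$ and $\alpha_T$ is as in Theorem \ref{th:eff}, then $R_T(W^*,M)\to\E\mathcal L(Z_k)$ for every $M$.
\end{theorem}

Both parts apply when $\delta_T=T^{-\gamma}$ and $1/(2k+2)<\gamma<1/(2k)$. The optimal variance is thus a step function of $\gamma$. At a boundary point $\gamma=1/(2k+2)$, the minimax risk lies between the values given by $V_k$ and $V_{k+1}$, and we do not determine it further. The bound concerns procedures that see the residuals and know only the size of their errors. Structural information on the first step may lower it.

\subsection{Implementation and tests}

Every element of $H$ used to compute $\hat W$ with identity weights, or $W^*$, is a finite sum of polynomials in $s$ multiplied by exponentials $e^{\ii s'y}$. All inner products are therefore Gaussian integrals with closed forms, as in Starck (2025). Since $\hat C$ has rank at most $T$, applying $\hat B$ amounts to solving a $T\times T$ linear system. The initial minimization is not convex. Theorem \ref{th:eff} justifies Wald tests and intervals for contrasts with positive asymptotic variance.

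\section{An example}

Let all sources be standard logistic, with distribution function $\Lambda$ and density $f=\Lambda(1-\Lambda)$. Put $z=2\Lambda(x)-1$, which is uniform on $[-1,1]$. Then $\psi=z$, $J=1/3$ and $x=\log\frac{1+z}{1-z}$. By induction, $f^{(r)}/f$ is a polynomial of exact degree $r$ in $z$. So $\xi$ is the part of the Legendre expansion of $x$ of degree at least $k$. For $r\ge1$, Legendre's equation and one integration by parts give
\[
\int_{-1}^1P_r(z)\log\frac{1+z}{1-z}\,dz=\frac{2(1-(-1)^r)}{r(r+1)}.
\]
As $\E P_r(z)^2=1/(2r+1)$, we obtain
\[
\sigma_k^2=4\sum_{r\ge k,\ r\text{ odd}}\Big(\frac1{r^2}-\frac1{(r+1)^2}\Big)\sim\frac2{k^2}.
\]
The diagonal entries of $V_k$ grow like $3k^2/2$. Table \ref{tab} evaluates the first few.

\begin{table}[ht]\centering
\caption{Optimal asymptotic variance of $\sqrt T\Delta_{ij}$, logistic sources, $\delta_T=T^{-\gamma}$}\label{tab}
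\begin{tabular}{lcccc}\toprule
$\gamma$&$(1/4,1/2)$&$(1/8,1/4)$&$(1/12,1/8)$&$(1/16,1/12)$\\
$k$&$1$&$2,3$&$4,5$&$6,7$\\\midrule
Variance&$5.41$&$10.35$&$31.44$&$64.47$\\\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[A polynomial rate is necessary]\label{cor:nec}
Let the sources be logistic, and suppose there is no $\gamma>0$ with $\delta_T=O(T^{-\gamma})$. For every estimator and every $c>0$,
\[
\lim_{M\to\infty}\limsup_{T\to\infty}\sup_{\mathcal M_T(M)}\Pr\big(\sqrt T|\Delta(\check W,\tilde\Theta)|>c\big)=1.
\]
\end{corollary}

\begin{proof}
For each $k$, $\sqrt T\delta_T^k\to\infty$ along a subsequence. Replace $\delta_T$ by one off that subsequence, and apply Theorem \ref{th:lb}(i) with $\mathcal L(x)=\min\{(|x|-c)_+,1\}$. The left side of the display is then at least $\E\mathcal L(Z_k)$, which tends to one as $k\to\infty$.
\end{proof}

\section{Application to SVAR}

Consider $Y_t=m(X_t)+\Theta\varepsilon_t$, where $m$ is unknown and $X_t\in\R^{d_x}$ collects lags and other predictors. Each $\varepsilon_t$ is independent of $(X_1,\dots,X_t,\varepsilon_1,\dots,\varepsilon_{t-1})$.

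Suppose a recursive or cross-fitted forecast attains the usual uniform rate $T^{-\beta/(2\beta+d_x)}$, up to logarithms, for a function of smoothness $\beta$. It is then of order $k$ as soon as $k>d_x/(2\beta)$. The $T^{-1/4}$ condition needs $\beta>d_x/2$, whereas any $\beta>0$ will do here. The next result constructs a suitable first step without assuming stationarity or mixing. Its constant is not optimized.

\begin{corollary}[Nonparametric SVAR]\label{cor:svar}
Let Assumption \ref{as:src} hold with non-normal sources of zero mean and finite variance. Suppose $\sup_t\E|X_t|^{2d_x}<\infty$ and $|m(x)-m(\tilde x)|\le c|x-\tilde x|^\beta$ whenever $|x-\tilde x|\le1$, for some $\beta\in(0,1]$. There is a recursive forecast, which does not use $\beta$, whose residuals are of order $k$ for all $k\ge8(d_x+1)/\beta$. Theorems \ref{th:an}, \ref{th:adapt} and \ref{th:eff} apply to them, the last with $\alpha_T=1/\log T$.
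\end{corollary}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Amari, S., and J.-F. Cardoso (1997). Blind source separation: semiparametric statistical approach. \emph{IEEE Trans. Signal Process.} 45, 2692--2700.

Anderson, J., N. Goyal, A. Nandi, and L. Rademacher (2015). Heavy-tailed independent component analysis. arXiv:1509.00727.

Bonhomme, S., K. Jochmans, W. K. Newey, and M. Weidner (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Carrasco, M., and J.-P. Florens (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.

Chen, A., and P. J. Bickel (2005). Consistent independent component analysis and prewhitening. \emph{IEEE Trans. Signal Process.} 53, 3625--3632.

Chen, A., and P. J. Bickel (2006). Efficient independent component analysis. \emph{Ann. Statist.} 34, 2825--2855.

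Chesher, A. (1991). The effect of measurement error. \emph{Biometrika} 78, 451--462.

Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing} 36, 287--314.

Eriksson, J., and V. Koivunen (2003). Characteristic-function-based independent component analysis. \emph{Signal Processing} 83, 2195--2208.

Escanciano, J. C., and J. R. Terschuur (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Evdokimov, K. S., and A. Zeleneev (2026). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311, version of November 2026.

Hoesch, L., A. Lee, and G. Mesters (2024). Locally robust inference for non-Gaussian SVAR models. \emph{Quantitative Economics} 15, 523--570.

Jin, J., L. Mackey, and V. Syrgkanis (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Mackey, L., V. Syrgkanis, and I. Zadik (2018). Orthogonal machine learning: power and limitations. \emph{Proc. ICML}.

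Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.} 44, 612--618.

Martinoli, M., D. Di Francesco, A. Moneta, and R. Seri (2026). Distance covariance for ICA-based identification: asymptotic theory and estimation. arXiv:2612.18562.

Reizinger, P., L. Mackey, W. Brendel, and R. Krishnan (2025). Estimating treatment effects with independent component analysis. arXiv:2507.16467.

Starck, V. (2025). Estimation of independent component analysis systems. arXiv:2511.04273.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\par\endgroup

\appendix
\section{Appendix: proofs}

The symbol $\lesssim$ hides constants that do not depend on $T$.

\subsection{Theorem \ref{th:rank} (Local identification)}

For a nondegenerate real random variable $x$ and $h\in\Sch(\R)$, write $L_rh=\E h^{(r)}(x)$ and $Xh=\E[xh(x)]$. When these functionals are applied to a function of the $l$th coordinate, $x$ has law $F_l$.

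\begin{lemma}\label{lem:one}
(a) The $L_r$, $r\ge0$, are linearly independent, and $X$ is not a multiple of $L_0$. If $x$ is not normal, $X$ is not a finite linear combination of the $L_r$.

(b) If $Xh=\E[wh]+\sum_{r\le m}c_rL_rh$ for all $h$, with $\E w(x)^2<\infty$, then $\E x^2<\infty$.

(c) Let $N_0,\dots,N_m$ be linear functionals on $\Sch(\R)$. Either there are $h$ with $N_0h=1$, $N_1h=\dots=N_mh=0$ and $\E h^2$ arbitrarily small, or $N_0h=\E[wh]+\sum_{r\ge1}c_rN_rh$ for all $h$, with $\E w^2<\infty$.
\end{lemma}

\begin{proof}
(a) Let $\varphi$ be the characteristic function of $x$. The Fourier transform of $\sum c_rL_r$ is $\sum c_r(\ii s)^r\varphi(s)$, and $\varphi\ne0$ near zero. This gives independence. If $X=cL_0$, then $x=c$ almost surely. If $X=\sum c_rL_r$, then $-\ii\varphi'(s)=\sum c_r(\ii s)^r\varphi(s)$ as distributions. The right side is continuous, so $\varphi$ is $C^1$ and is the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), such a characteristic function is normal or degenerate.

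(b) Take $h(x)=x\theta(x/R)$, where $\theta$ is smooth, compactly supported, valued in $[0,1]$ and equal to one near zero. The derivatives of $h$ are bounded uniformly in $R\ge1$, and $\E h^2\le Xh$. Hence $Xh\lesssim1+(Xh)^{1/2}$ uniformly in $R$. Fatou's lemma concludes.

(c) If the first alternative fails, $N_0$ is bounded in the $L^2$ norm on the common kernel of $N_1,\dots,N_m$. It is represented there by some $w\in L^2$. The difference $N_0-\E[w\,\cdot]$ vanishes on that kernel, so it is a combination of $N_1,\dots,N_m$.
\end{proof}

For a Schwartz function $g$ on $\R^n$, let $\E_{-j}g$ be the function of $y_j\in\R$ obtained by integrating the other coordinates against their laws. Define
\begin{align*}
\Sch_0&=\{g\in\Sch(\R^n):\E_{-j}g\equiv0\text{ for all }j\},\\
\Gamma g&=\big((\E[\varepsilon^j\partial_ig(\varepsilon)])_{i\ne j},\ (\E\partial^\kappa g(\varepsilon))_{\kappa\in\mathcal K_k}\big).
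\end{align*}
For $\chi\in H$, put $g^\chi(y)=\langle\chi,\Psi(\cdot,y)\rangle$. The Schwartz seminorms of $\Psi(s,\cdot)$ grow polynomially in $s$, so $g^\chi$ is a Schwartz function and
\begin{equation}\label{eq:dual}
G'\chi=\Gamma g^\chi,\qquad\langle\chi,C\chi\rangle=\E g^\chi(\varepsilon)^2.
\end{equation}

\begin{lemma}\label{lem:dense}
The real and imaginary parts of each $\Psi(s,\cdot)$ lie in $\Sch_0$. The functions $g^\chi$ are dense in $\Sch_0$ for the Schwartz topology.
\end{lemma}

\begin{proof}
Let $w_l(x)=e^{-x^2/2}/\int e^{-u^2/2}dF_l(u)$ and
\[
\mathcal Rg=g-\sum_j(\E_{-j}g)(y_j)\prod_{l\ne j}w_l(y_l)+(n-1)\E g(\varepsilon)\prod_lw_l(y_l).
\]
Applying $\E_{-i}$ shows that $\mathcal R$ is a continuous projection onto $\Sch_0$. Substitution gives $\Psi(s,\cdot)=\phi(0)^{n-1}\mathcal Rg_s$. Let $N$ be a tempered distribution that annihilates every $g^\chi$. Then $N\mathcal Rg_s=0$ for almost every $s$, and for all $s$ by continuity. This says that the Fourier transform of the distribution $g_0\cdot(N\mathcal R)$ vanishes. As $g_0>0$, we get $N\mathcal R=0$, so $N$ vanishes on $\Sch_0$. The Hahn--Banach theorem gives density.
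\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rank}]
By \eqref{eq:dual} and Lemma \ref{lem:dense}, it suffices to show that $\Gamma$ is surjective on $\Sch_0$. Fix $i\ne j$ and consider
\begin{equation}\label{eq:prod}
g=\prod_lh_l(y_l),\qquad L_0h_i=0,\quad L_rh_j=0\ (r<k),\quad L_0h_l=1\ (l\ne i,j).
\end{equation}
Two factors have mean zero, so $g\in\Sch_0$. Moreover, $\E\partial^\kappa g\ne0$ requires $\kappa_i\ge1$ and $\kappa_j\ge k$, which is impossible in $\mathcal K_k$. With $e_{ij}$ and $e_\kappa$ denoting coordinate vectors,
\begin{equation}\label{eq:gam}
\Gamma g=(L_1h_i)(Xh_j)\,e_{ij}+(Xh_i)(L_1h_j)\,e_{ji}.
\end{equation}
By Lemma \ref{lem:one}(a), we can arrange $L_1h_i=Xh_j=1$. We can also impose $L_1h_j=0$ if $F_j$ is not normal, and $Xh_i=0$ otherwise, since $F_i$ is then not normal. So $e_{ij}$ is in the range.

For $\kappa\in\mathcal K_k$, choose $h_l$ with $L_rh_l=1\{r=\kappa_l\}$ for $r\le k$. The product of these functions lies in $\Sch_0$, and its image is $e_\kappa$ plus a combination of the $e_{ij}$.
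\end{proof}

\subsection{Theorem \ref{th:an} (Asymptotic normality)}

The next lemma shows that the correction can make the coordinates of the error act as if they were independent.

\begin{lemma}\label{lem:corr}
Let $\nu$ be a probability measure of bounded support with $\int|v|^{k+1}d\nu\le\delta^{k+1}$, and let $\nu^\otimes$ be the product of its marginals. There is $p\in\R^{\mathcal K_k}$ with $|p_\kappa|\lesssim\delta^{|\kappa|}$ such that, for every $\Phi$ with bounded continuous derivatives up to order $k+1$,
\[
\Big|\int(1+p(\partial))\Phi\,d\nu-\int\Phi\,d\nu^\otimes\Big|\lesssim\delta^{k+1}\|\Phi\|_{C^{k+1}}.
\]
The constants depend only on $n$ and $k$.
\end{lemma}

\begin{proof}
Let $\mathsf M$ and $\mathsf M^\otimes$ be the two moment generating functions, and let $1+p(z)$ be the Taylor polynomial of degree $k$ of $\mathsf M^\otimes/\mathsf M$ at zero. The ratio equals one on each axis, so $p$ involves only indices in $\mathcal K_k$. Absolute moments of order $r\le k+1$ of both measures are $\lesssim\delta^r$. Division of power series then gives $|p_\kappa|\lesssim\delta^{|\kappa|}$.

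Expand $\Phi$ at zero to order $k$, and each $\partial^\kappa\Phi$ to order $k-|\kappa|$. Every remainder, integrated and multiplied by its coefficient, is $\lesssim\delta^{k+1}\|\Phi\|_{C^{k+1}}$. For $|\kappa|\le k$, the coefficients of $\partial^\kappa\Phi(0)$ in the two integrals are those of $z^\kappa$ in $(1+p)\mathsf M$ and in $\mathsf M^\otimes$. These agree.
\end{proof}

Near $(W_0,0)$ we use coordinates $\vartheta=(D,p)$, where $W$ is $(I+D)W_0$ with its rows rescaled to unit length. Then $\Delta(W)=D$. Put $\bar\Psi=T^{-1}\sum_t\Psi(\cdot,\varepsilon_t)$.

\begin{lemma}\label{lem:exp}
If the first step is of order $k$, there is a random $\vartheta_T=(0,p_T)$ with $|p_T|\lesssim\delta_T$ such that, in $H$ and uniformly over $x$ near zero,
\begin{equation}\label{eq:exp}
q_T(\vartheta_T+x)=\bar\Psi+Gx+O_p\big(\rho_T(T^{-1/2}+|x|)+|x|^2\big).
\end{equation}
Moreover, $\partial q_T(\vartheta)=G+O_p(\rho_T+|\vartheta|)$ near zero.
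\end{lemma}

\begin{proof}
In this proof, bounds at a given $s$ may contain a fixed power of $1+|s|$. All such powers are $\pi$-integrable.

\emph{Step 1: truncation.} The derivative of $g(W\hat\eta_t)$ in the direction $\dot W$ is $\nabla g(y)'\dot WW^{-1}y$, with $y=W\hat\eta_t$. Since $g_s$ is a Schwartz function, the summands of $\hat\phi$ and their first two derivatives in $(W,p)$ are bounded near $(W_0,0)$, whatever the data.

Let $\bar U_t=U_t$ if $|U_t|\le1$ and the sum of $\min(|U_r|,1)^{k+1}$ over dates $r\le t$ of the same fold is at most $T\delta_T^{k+1}$. Otherwise let $\bar U_t=0$. This preserves the independence in Definition \ref{def:fs}. On the event \eqref{eq:fs} it alters at most $T\delta_T^{k+1}$ dates, so $q_T$ and its derivatives change by $O(\delta_T^{k+1})=O(\rho_T/\sqrt T)$. We may therefore assume that
\[
W_0\hat\eta_t=\varepsilon_t+v_t(\hat b),\qquad v_t(b)=W_0\bar U_tb,\qquad \avg|\bar U_t|^{r}\lesssim\delta_T^{r}\quad(1\le r\le k+1)
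\]
hold surely.

\emph{Step 2: fluctuations.} For a Schwartz function $g$, let $\Phi_g(v)=\E g(\varepsilon+v)$ and
\[
Z(g,b)=\avg\big\{g(\varepsilon_t+v_t(b))-\Phi_g(v_t(b))\big\}.
\]
For nonempty $S\subset\{1,\dots,d\}$, let $\partial_S$ differentiate once in each $b_l$, $l\in S$. For fixed $b$ and within each fold, the terms of $\partial_SZ(g,b)$ are martingale differences bounded by a multiple of $\|g\|_{C^d}|\bar U_t|/T$. Burkholder's inequality gives $\|\partial_SZ(g,b)\|_4\lesssim\|g\|_{C^d}\delta_T/\sqrt T$, where $\|\cdot\|_4$ is the $L^4$ norm of a random variable. By the fundamental theorem of calculus,
\[
\sup_{b\in[-1,1]^d}|Z(g,b)-Z(g,0)|\le\sum_{S\ne\emptyset}\int_{[-1,1]^S}|\partial_SZ(g,(b_S,0))|\,db_S.
\]
Consequently
\begin{equation}\label{eq:Z}
\|Z(g,\hat b)-Z(g,0)\|_4\lesssim\|g\|_{C^d}\,\delta_T/\sqrt T,\qquad\|Z(g,0)\|_4\lesssim\|g\|_\infty/\sqrt T.
\end{equation}

\emph{Step 3: the value at $\vartheta_T$.} Let $\nu$ be the empirical law of the $v_t(\hat b)$, and take $p_T$ from Lemma \ref{lem:corr}. Put $\phi^\circ(s)=\int\Phi_{g_s}d\nu^\otimes$. This function is a product of functions of the individual $s_j$, so $\mathcal Q[\phi^\circ]=0$ exactly. Also $|\phi^\circ-\phi|\lesssim\delta_T$. We have
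\[
\hat\phi(s;W_0,p_T)=\int(1+p_T(\partial))\Phi_{g_s}d\nu+Z(g_s,\hat b)+\sum_\kappa p_{T,\kappa}Z(\partial^\kappa g_s,\hat b).
\]
Lemma \ref{lem:corr} and \eqref{eq:Z} give
\[
\|\hat\phi(s;W_0,p_T)-\phi^\circ(s)-Z(g_s,0)\|_4\lesssim\rho_T/\sqrt T.
\]
Now $\mathcal Q[\cdot](s)$ is a polynomial in $n+2$ bounded arguments. Expand it at $\phi^\circ$. The quadratic remainder is $\lesssim1/T$ in $L^2$, and replacing the gradient at $\phi^\circ$ by the gradient at $\phi$ costs $\lesssim\delta_T/\sqrt T$. The gradient at $\phi$, applied to $s\mapsto Z(g_s,0)$, is $\bar\Psi$. Integration over $s$ yields $q_T(\vartheta_T)=\bar\Psi+O_p(\rho_T/\sqrt T)$.

\emph{Step 4: derivatives.} The derivative of $q_T$ at $(W_0,0)$ is a polynomial in averages of bounded Lipschitz functions of $W_0\hat\eta_t$. Each average is within $\lesssim\delta_T+T^{-1/2}$, in $L^2$, of the corresponding expectation under $F$. In the direction $\dot W=MW_0$, $\dot p=p$, the limit is
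\[
\E\big[\nabla_y\Psi(\cdot,\varepsilon)'M\varepsilon+p(\partial)\Psi(\cdot,\varepsilon)\big].
\]
The diagonal of $M$ contributes nothing, because $\E_{-i}\Psi\equiv0$. Rescaling rows thus has no effect on the limit, and $\partial q_T(0)=G+O_p(\rho_T)$. The bound on second derivatives from Step 1 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:an}]
We first prove that, after relabeling in case (i) of Assumption \ref{as:w},
\begin{equation}\label{eq:rate}
\text{any feasible random }\vartheta\text{ with }Q_T(\vartheta)=O_p(1/T)\text{ satisfies }\vartheta-\vartheta_T=O_p(T^{-1/2}).
\end{equation}

Let $q(W)=\mathcal Q[s\mapsto\E g_s(W\Theta\varepsilon)]$, which is continuous in $W$. On the event \eqref{eq:fs}, setting $p=0$ and replacing $\hat\eta_t$ by $\eta_t$ changes $q_T$ by $O(1/\log T+\delta_T)$, uniformly on the feasible set. The uniform law of large numbers at each $s$ and dominated convergence then give $\sup\|q_T(W,p)-q(W)\|\to_p0$.

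If $\langle q(W),Aq(W)\rangle=0$, then $W\Theta\varepsilon$ has independent entries. The Darmois--Skitovich theorem (see Comon, 1994) states that a variable entering two independent linear forms in independent variables is normal. So each non-normal source enters at most one row of $W\Theta$. The same holds for a normal source: two rows sharing only that source would have a nonzero cross term in their joint log characteristic function near zero. All $n$ rows are nonzero, so $W\Theta$ is a scaled permutation and $W$ is a signed row permutation of $W_0$.

Compactness now gives $\vartheta\to_p0$ in \eqref{eq:rate}. By Theorem \ref{th:rank}, $G'A_TG$ converges to a positive definite matrix. With $x=\vartheta-\vartheta_T$, expansion \eqref{eq:exp} gives $|x|\le O_p(T^{-1/2})+o_p(|x|)$, which proves \eqref{eq:rate}.

Since $\delta_T\log T\to0$, the point $\vartheta_T$ is eventually feasible, and $Q_T(\vartheta_T)=O_p(1/T)$. So \eqref{eq:rate} applies to the minimizer $\hat\vartheta$, which is interior with probability tending to one. Its first-order condition and Lemma \ref{lem:exp} give $\hat\vartheta-\vartheta_T=-K\bar\Psi+o_p(T^{-1/2})$. The central limit theorem concludes.
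\end{proof}

\subsection{Theorem \ref{th:adapt} (Unknown first-step rate)}

\begin{proof}
Let the first step be of order $k_0$. Then $T\hat Q_{\hat k}+\hat k\le T\hat Q_{k_0}+k_0=O_p(1)$. Fix $\bar k\ge k_0$. The first step is also of order $\bar k$, with accuracy $\delta_T^{(k_0+1)/(\bar k+1)}$. Consider the minimizer of order $\min(\hat k,\bar k)$. The parameter sets are nested, so it is feasible at order $\bar k$, and its criterion is $O_p(1/T)$. By \eqref{eq:rate} at order $\bar k$,
\[
1\{\hat k\le\bar k\}\,\Delta(\hat W_{\hat k})=O_p(T^{-1/2}).
\]
Finally, $\limsup_T\Pr(\hat k>\bar k)\to0$ as $\bar k\to\infty$.
\end{proof}

\subsection{Theorem \ref{th:eff} (Optimal weighting)}

If $F_j$ has finite variance, $h\mapsto\int(x-\xi_j)h\,dF_j$ vanishes on \eqref{eq:null}. It therefore equals $\sum_{r<k}c_{jr}L_r$ for some constants $c_{jr}$. For $(i,j)\in\mathcal P$, put $\ell_{ij}^0(x)=\psi_i(x_i)x_j$. Fubini's theorem gives, for all $g\in\Sch(\R^n)$,
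\begin{equation}\label{eq:ibp}
\E[g\,\ell_{ij}^0]=\E[\varepsilon^j\partial_ig],\qquad\E[g\,(\ell_{ij}^0-\ell_{ij})]=\sum_{r<k}c_{jr}\E[\partial_i\partial_j^rg].
\end{equation}

\begin{lemma}\label{lem:var}
The matrix $\mathcal I_k$ is nonsingular and, for every $a\in\R^{n(n-1)}$,
\[
v(a):=\inf\{\langle\chi,C\chi\rangle:G'\chi=(a,0)\}=a'V_ka.
\]
\end{lemma}

\begin{proof}
We have $v(a)=\inf\{\E g^2:g\in\Sch_0,\ \Gamma g=(a,0)\}$. Indeed, one can approximate such a $g$ by $g^\chi$, using Lemma \ref{lem:dense}, and restore the constraint by adding the vanishing term $G(G'G)^{-1}((a,0)-G'\chi)$ to $\chi$. By Theorem \ref{th:rank}, $\sqrt v$ is a finite seminorm, and hence continuous.

Let $g\in\Sch_0$ satisfy $\Gamma g=(a,0)$. The last sum in \eqref{eq:ibp} vanishes: the term $r=0$ because $g\in\Sch_0$, and the others because their indices lie in $\mathcal K_k$. Thus
\begin{equation}\label{eq:gl}
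\E[g\ell]=a_{\mathcal P}.
\end{equation}
As $a$ is arbitrary, $\mathcal I_k$ is nonsingular. Projecting $g$ on $\ell$ gives $v(a)\ge a'V_ka$.

Next we show that $v(e_{ij})=0$ for $(i,j)\notin\mathcal P$, using \eqref{eq:prod} and \eqref{eq:gam}. If $F_j$ has infinite variance, parts (b) and (c) of Lemma \ref{lem:one} provide $h_j$ of arbitrarily small norm with $Xh_j=1$ and $L_rh_j=0$ for $r\le k$. Fix the other factors, with $L_1h_i=1$. If $J_i=\infty$, there are $h_i$ of arbitrarily small norm with $L_1h_i=1$ and $L_0h_i=Xh_i=0$. Otherwise (c) would give $L_1=\E[w\,\cdot]+c_0L_0+cX$. Then either $c=0$ or, by (b), $F_i$ has finite variance, and in both cases $J_i<\infty$. Fix the other factors, with $Xh_j=1$. This proves the claim, so $v(a)$ depends only on $a_{\mathcal P}$.

Finally, $\ell_{ij}$ is a limit in $L^2(F)$ of products \eqref{eq:prod}, with $h_i\to\psi_i$, $h_j\to\xi_j$ and $h_l\to1$. Taking linear combinations gives $g_m\in\Sch_0$ with $\Gamma g_m=(a_m,0)$ and $g_m\to a_{\mathcal P}'\mathcal I_k^{-1}\ell$ in $L^2(F)$. By \eqref{eq:gl}, $(a_m)_{\mathcal P}\to a_{\mathcal P}$. Hence $v(a)=\lim v(a_m)\le\lim\E g_m^2=a'V_ka$.
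\end{proof}

\begin{proof}[Proof of Theorem \ref{th:eff}]
The construction is equivariant under relabeling, so we may take $\hat W$ near $W_0$. We have $\hat\vartheta=O_p(\rho_T)$. The bounds in Steps 1 and 4 of Lemma \ref{lem:exp} give $\hat G=G+O_p(\rho_T)$ and $T^{-1}\sum_t\|\hat\Psi_t-\Psi(\cdot,\varepsilon_t)\|=O_p(\rho_T)$. An average of bounded i.i.d.\ Hilbert--Schmidt operators converges at rate $T^{-1/2}$, so $\|\hat C-C\|=O_p(\rho_T)$.

Write $\alpha=\alpha_T$ and define
\[
B=(C+\alpha I)^{-1},\qquad K_\alpha=(G'BG)^{-1}G'B,\qquad\hat K=(\hat G'\hat B\hat G)^{-1}\hat G'\hat B.
\]
Since $\hat B\succeq(\|\hat C\|+\alpha)^{-1}I$ and $G$ is injective,
\begin{equation}\label{eq:KK}
\hat K(\hat C+\alpha I)\hat K'=(\hat G'\hat B\hat G)^{-1}=O_p(1).
\end{equation}
So $\|\hat K\|=O_p(\alpha^{-1/2})$, and likewise $\|K_\alpha\|=O(\alpha^{-1/2})$. The operator $N=B(I-GK_\alpha)$ satisfies $0\preceq N\preceq B$ and $G'N=0$. Using $\hat K\hat G=I$ and $\hat B-B=\hat B(C-\hat C)B$, we find
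\[
\hat K-K_\alpha=\hat K(C-\hat C)N+(\hat G'\hat B\hat G)^{-1}(\hat G-G)'N-\hat K(\hat G-G)K_\alpha .
\]
Its norm is $O_p(\rho_T\alpha^{-3/2})=o_p(1)$. By \eqref{eq:exp}, $q_T(\hat\vartheta)=\bar\Psi+\hat G(\hat\vartheta-\vartheta_T)+O_p(\rho_T/\sqrt T)$. Therefore
\[
\Delta(\hat W)+D^*=-[K_\alpha\bar\Psi]_D+o_p(T^{-1/2}).
\]

Fix $a$ and let $\chi_\alpha=K_\alpha'(a,0)$. It minimizes $\langle\chi,(C+\alpha I)\chi\rangle$ subject to $G'\chi=(a,0)$. For every $\chi$ satisfying this constraint,
\[
v(a)\le\langle\chi_\alpha,C\chi_\alpha\rangle\le\langle\chi_\alpha,(C+\alpha I)\chi_\alpha\rangle\le\langle\chi,C\chi\rangle+\alpha\|\chi\|^2.
\]
Both middle terms thus tend to $v(a)=a'V_ka$. The variables $\langle\chi_\alpha,\Psi(\cdot,\varepsilon_t)\rangle$ are i.i.d., centered and bounded by $O(\alpha^{-1/2})=o(\sqrt T)$. Lindeberg's theorem, or Chebyshev's inequality if $v(a)=0$, gives $\sqrt T(\Delta(\hat W)+D^*)\to_dN(0,V_k)$. In particular $D^*=O_p(T^{-1/2})$, so $\Delta(W^*)=\Delta(\hat W)+D^*+O_p(1/T)$.

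By \eqref{eq:KK}, $a'[(\hat G'\hat B\hat G)^{-1}]_Da=\|(\hat C+\alpha I)^{1/2}\hat K'(a,0)\|^2$. Replacing $\hat K$ by $K_\alpha$ changes this norm by $o_p(1)$. Replacing $\hat C$ by $C$ then changes its square by $O_p(\rho_T/\alpha)=o_p(1)$. The limit is again $v(a)$.
\end{proof}

\subsection{Theorem \ref{th:lb} (Efficiency)}

\begin{proof}[Proof of (i)]
Assume that $\mathcal P$ is nonempty, since otherwise the bound is $\min\mathcal L$. Multiply the data by $\Theta^{-1}$. Errors in the ball of radius $\delta=\min(1,\delta_T/\|\Theta\|)$ are then admissible. We move the mixing matrix and the error law together, so that the latter hides the part $\ell^0-\ell$ of the score.

\emph{Step 1: the mixing matrix.} For $\tau\in\R^{\mathcal P}$, let $S_\tau=\prod_{(i,j)\in\mathcal P}(I+\tau_{ij}e_ie_j')$, in a fixed order, and let $F^\tau$ be the law of $S_\tau\varepsilon$. Let $\mu$ be the product measure whose $i$th factor is Lebesgue measure if $J_i<\infty$, and $F_i$ otherwise. Put $f=dF/d\mu$.

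Each shear preserves $\mu$ and acts on $L^2(\mu)$ as a strongly continuous unitary group in $\tau_{ij}$. Finite Fisher information means that translates of $\sqrt{f_i}$ are differentiable in $L^2$. By dominated convergence with the bound $J_ix_j^2$, the image of $\sqrt f$ under the shear has derivative $\frac12\ell_{ij}^0\sqrt f$ at zero. Telescoping the product of shears shows that $f^\tau=dF^\tau/d\mu$ satisfies
\[
\sqrt{f^\tau}=(1+\tfrac12\tau'\ell^0)\sqrt f+e_\tau,\qquad\|e_\tau\|_{L^2(\mu)}=o(|\tau|).
\]

For a signed measure $m\ll R$, write $\|m\|_R^2=\int(dm/dR)^2dR$. This norm decreases when $R$ increases. Jensen's inequality gives $\|m*\nu\|_{R*\nu}\le\|m\|_R$ for every probability measure $\nu$. Take $R=F^\tau+F$. We have
\[
f^\tau-f-\tau'\ell^0f=e_\tau(\sqrt{f^\tau}+\sqrt f)+\tfrac12\tau'\ell^0\sqrt f\,(\sqrt{f^\tau}-\sqrt f).
\]
The ratio $(\sqrt{f^\tau}-\sqrt f)/\sqrt{f^\tau+f}$ is bounded and tends to zero in $F$-probability. Hence $\|F^\tau-F-(\tau'\ell^0)F\|_R=o(|\tau|)$.

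Let $\tilde F^\tau$ have density proportional to $1+\frac12\tanh(2\tau'\ell)$ with respect to $F$. This density is at least $1/3$ and equals $1+\tau'\ell+o(|\tau|)$ in $L^2(F)$. The family $\tilde F^\tau$ is therefore differentiable in quadratic mean at zero, with information $\mathcal I_k$. With $m_\tau=\tau'(\ell-\ell^0)F$,
\begin{equation}\label{eq:dqm}
\|F^\tau-\tilde F^\tau+m_\tau\|_R=o(|\tau|),\qquad\|F^\tau-F\|_R+\|m_\tau\|_F\lesssim|\tau|.
\end{equation}

\emph{Step 2: the error law.} Let $\omega$ be a fixed smooth density supported in the unit ball, rescaled to radius $\delta$. Let $\upsilon$ be the uniform density on the ball of radius $\delta$. Define
\[
\lambda_{ij}=\sum_{r<k}(-1)^rc_{jr}\,\partial_i\partial_j^r\omega .
\]
Then $\int\lambda_{ij}=0$ and $|\lambda_{ij}|\lesssim\delta^{-k}\upsilon$. Applying \eqref{eq:ibp} to $g=\omega(y-\cdot)$ gives $F*(\tau'\lambda)=m_\tau*\omega$. Put
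\[
\zeta=(\sqrt T\delta^k)^{-1/2}\to0,\qquad\nu_0=(1-\zeta)\omega+\zeta\upsilon,\qquad\nu_\tau=\nu_0+(1-\zeta)\tau'\lambda.
\]
For $\tau=z/\sqrt T$ with $z$ fixed, $|\tau'\lambda|\lesssim\zeta^2\upsilon\le\zeta\nu_0$. So for large $T$, $\nu_\tau$ is an admissible error density and $\nu_\tau\ge\nu_0/2$.

\emph{Step 3: comparison.} Let $P_\tau=F^\tau*\nu_\tau$ and $\tilde P_\tau=\tilde F^\tau*\nu_0$. Then
\[
P_\tau-\tilde P_\tau=(F^\tau-\tilde F^\tau+m_\tau)*\nu_0-\zeta\,m_\tau*\upsilon+(1-\zeta)(F^\tau-F)*(\tau'\lambda).
\]
We bound each term in the norm $\|\cdot\|_{R*\nu_0}$, using \eqref{eq:dqm}. The first is $o(|\tau|)$. The second is $\lesssim\zeta^{1/2}|\tau|$, because $R*\nu_0\ge\zeta F*\upsilon$. The third is dominated pointwise by a multiple of $\zeta|F^\tau-F|*\nu_0$, so its norm is $\lesssim\zeta|\tau|$.

Also $R*\nu_0\le3(P_\tau+\tilde P_\tau)$. The squared Hellinger distance between $P_\tau$ and $\tilde P_\tau$ is thus at most $\|P_\tau-\tilde P_\tau\|^2_{P_\tau+\tilde P_\tau}=o(1/T)$. Consequently the total variation distance between their $T$-fold products tends to zero.

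\emph{Step 4: conclusion.} The law $P_\tau$ corresponds to a model in $\mathcal M_T(M)$ with $\tilde\Theta=\Theta S_\tau$, for some $M$ that depends on $z$. Put $\check\tau=-\Delta(\check W,\Theta)$, and extend $\tau$ by zeros outside $\mathcal P$. If either $\Delta(\check W,\Theta S_\tau)$ or $\tau-\check\tau$ is $O(T^{-1/2})$, the two differ by $O(1/T)$. As $\mathcal L$ is uniformly continuous and constant outside a ball, the loss differs from $\mathcal L(\sqrt T(\check\tau-\tau))$ by $o(1)$, uniformly in $\check W$.

By Step 3, its expectation may be computed under $\tilde P_\tau$, at a cost of $o(1)$. An observation from $\tilde P_\tau$ can be generated, without knowing $\tau$, from one from $\tilde F^\tau$ and an independent uniform variable. Appending that variable leaves the information unchanged.

We now use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). In a model that is differentiable in quadratic mean at zero with nonsingular information $\mathcal I$, any estimator $\check\tau$ of a linear function $\mathsf E\tau$ satisfies
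\[
\sup_{\mathcal Z\text{ finite}}\liminf_T\max_{z\in\mathcal Z}\E_{z/\sqrt T}\,\mathcal L(\sqrt T\check\tau-\mathsf Ez)\ge\int\mathcal L\,dN(0,\mathsf E\mathcal I^{-1}\mathsf E').
\]
Taking $\mathsf E$ to be extension by zeros gives the covariance $V_k$, which proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Take any sequence of models in $\mathcal M_T(M)$, with mixing matrices $\Theta_T$. Definition \ref{def:fs} holds with $U_t=u_t$. Normalizing the rows of $\Theta_T^{-1}$ replaces the sources by $N_T\varepsilon_t$, where $N_T=I+O(T^{-1/2})$ is diagonal.

The constants in Lemma \ref{lem:exp} do not depend on the source law or on the law of the errors, and are uniform near $W_0$. The lemma thus holds with the function $\Psi_T$ and the Jacobian $G_T$ of the rescaled sources. Because $g_s$ is a Schwartz function, $G_T=G+O(T^{-1/2})$ and
\[
\sup_y\|\Psi_T(\cdot,N_Ty)-\Psi(\cdot,y)\|=O(T^{-1/2}).
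\]
Both functions are centered under $F$, so their sample means differ by $O_p(1/T)$. Their covariance operators differ by $O(T^{-1/2})$. Hence \eqref{eq:exp} and the bounds on $\hat G-G$ and $\hat C-C$ are unchanged. The law of large numbers used for consistency is uniform over bounded sets of matrices $W\Theta_T$.

The proofs of Theorems \ref{th:an} and \ref{th:eff} therefore give $\sqrt T\Delta(W^*,\Theta_T)\to_dN(0,V_k)$ along the sequence. The sequence was arbitrary, and $\mathcal L$ is bounded and continuous.
\end{proof}

\subsection{Corollary \ref{cor:svar} (Nonparametric SVAR)}

\begin{proof}
We use the classical median of means. Put $\theta=1/(16(d_x+1))$, $N_1=\lceil\log^2T\rceil$ and $N_2=\lceil T^{2\theta}\rceil$. Partition $\R^{d_x}$ into cubes of side $T^{-\theta}$. During the first $N_1N_2$ visits of $X_t$ to a cube, forecast zero. Split the values of $Y_t$ from these visits into $N_1$ consecutive blocks of size $N_2$. At later visits, forecast with the coordinatewise median of the block means. Let $U_t$ be $m(X_t)$ minus the forecast. It satisfies the independence condition of Definition \ref{def:fs}, with one fold and $\hat b=1$.

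Let $R=T^{1/(4d_x)+\theta}$. By Markov's inequality, $O_p(T^{1/2-2d_x\theta})$ dates have $|X_t|>R$. The ball of radius $R$ meets $O(T^{1/4+2d_x\theta})$ cubes, whose initial visits take $O(T^{3/8}\log^2T)$ dates in total.

Whether a cube is visited at date $t$ is determined before $\varepsilon_t$ is drawn. The shocks at successive visits, continued with fresh draws after $T$, are therefore i.i.d. By Chebyshev's inequality, a coordinate of a block mean of the $\eta_t$ exceeds a suitable multiple of $T^{-\theta}$ in absolute value with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-N_1/8}$. The oscillation of $m$ on a cube is $O(T^{-\beta\theta})$. A union bound over the cubes meeting the ball shows that, with probability tending to one, $|U_t|\lesssim T^{-\beta\theta}$ at all remaining dates.

Since $(k+1)\beta\theta>1/2$, it follows that $T^{-1}\sum_t\min(|U_t|,1)^{k+1}=O_p(T^{-1/2-2c_0})$ for some $c_0>0$. Take $\delta_T^{k+1}=T^{-1/2-c_0}$. Then $\rho_T$ decays polynomially, so $\alpha_T=1/\log T$ is admissible.
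\end{proof}

\end{document}
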